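# Exact Hardness Thresholds for the Submodular Maximum Coverage Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The *submodular maximum coverage problem* (SMCP) asks to maximize a monotone submodular function $g$ subject to a monotone submodular budget $f(X)\le b$. The strongest known lower bounds for it assume that $f$ is a black box. We show that, when single elements are cheap, an explicit description of $f$ and $g$ does not improve even the leading constant of the approximation ratio.

Let $\Delta_f$ be the largest cost of one of the $n$ elements, allow the budget to be exceeded by an integer factor $\rho$, and put $s=\rho^2b/(n\Delta_f)$. A variational algorithm using only value queries attains the ratio $1-(1-s/\rho)^\rho$, up to a factor $1-2\Delta_f/b-\varepsilon$. Unless NP = RP, this is optimal for functions given as circuits whenever $\rho(b/\Delta_f)^2\ge n^{1+\Omega(1)}$. For a strict budget, the optimal ratio is $b/(n\Delta_f)$ for every polynomially small $\Delta_f/b$. As a consequence, minimizing a circuit-given matroid rank function over sets of a prescribed size is NP-hard to approximate within $n^{1/3-\varepsilon}$, under randomized reductions.

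## 1 Introduction

In many selection tasks, both the benefit and the cost have diminishing returns. A new fraud detection rule catches some frauds that other rules already catch, and it interrupts some honest transactions that they already interrupt. Iyer and Bilmes [15] formalized such tasks as submodular maximization under a submodular knapsack constraint. Du, Hua and Yang [7] call this problem SMCP, and note that its functions may be supplied either analytically or through an oracle.

The distinction matters for the known theory. With an oracle, a constant fraction of the optimum may require exceeding the budget by a factor of about $\sqrt n$ [15, 21]. The proof hides a cheap set that no query can find, so it says nothing about an algorithm that reads the program for $f$. Dobzinski and Vondrák [6] turned constant-factor oracle bounds into computational ones. We know of no such result for these polynomial bounds.

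Du et al. propose a different way around the difficulty. They seek a guarantee in terms of the curvature $\kappa_g$ of the objective and the relative size $\Delta_f/b$ of one element. They state the ratio $(1-\kappa_g)(1-2\Delta_f/b)$ for a strict budget. That statement cannot hold, because the instances of [21] have $\kappa_g=0$ and $\Delta_f/b\to0$. Its proof treats the true optimum as feasible for the modular surrogate problem, which it need not be. Their question remains: what is the best guarantee in these parameters, and does it depend on how the functions are given?

We answer both parts. Put $\beta=b/\Delta_f$ and $s=\rho^2\beta/n$, where the output may cost $\rho b$ for an integer $\rho<n/\beta$. Fix any $\gamma>0$. Each ratio below is attainable with value queries up to a factor $1-\varepsilon$. None can be exceeded by a factor $1+\varepsilon$ for circuits unless NP = RP (Theorems 3 and 7).

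| Setting | Optimal ratio | Range of the hardness result |
|---|---|---|
| $\rho=1$, any curvature | $b/(n\Delta_f)$ | $\beta\ge n^{\gamma}$ |
| any $g$ | $1-(1-s/\rho)^\rho$ | $\rho\beta^2\ge n^{1+\gamma}$ |
| modular $g$, $s\le1$ | $s$ | $\rho\beta^2\ge n^{1+\gamma}$ |
| $\kappa_g\le\kappa$, $s\le 1$, $\rho\to\infty$ | $(1-\kappa)s+\kappa(1-e^{-s})$ | $\rho\beta^2\ge n^{1+\gamma}$ |

In the oracle model the same ratios are optimal as soon as $\beta=\omega(\log n)$ (Theorem 5).

The algorithm rests on a sharp rule for choosing the variational parameter of the Nemhauser bound. The hardness proof rests on a family of sparse sets that can be decoded from any query meeting them slightly more often than chance. The family wastes almost none of the ground set, and this is why the two bounds meet.

## 2 Problem Definition

### 2.1 Formulation

All set functions are defined on $[n]$ and are normalized, monotone and submodular. Write $f(j|X)=f(X\cup j)-f(X)$. The SMCP is
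$$\max_X\ g(X)\quad\text{s.t.}\quad f(X)\le b,$$
and $O$ denotes an optimal solution. The curvature $\kappa_g$ is the least $\kappa\ge0$ such that $g(j|[n]\setminus j)\ge(1-\kappa)g(j)$ for all $j$. Let $\Delta_f=\max_jf(j)$. After discarding infeasible elements, we assume $0<\Delta_f\le b$.

A *$(\rho,\alpha)$-algorithm*, for $\rho\ge1$, returns with probability at least $2/3$ a set $X$ with $f(X)\le\rho b$ and $g(X)\ge\alpha\,g(O)$. Throughout,
$$\beta=\frac b{\Delta_f},\qquad s=\frac{\rho^2\beta}{n},\qquad \Psi_\kappa=(1-\kappa)s+\kappa\Big(1-\big(1-\tfrac s\rho\big)^\rho\Big).$$
We assume $\rho\beta<n$, since otherwise the whole ground set may be returned.

In the *oracle model*, an algorithm only evaluates $f$ and $g$. In the *circuit model*, it receives Boolean circuits that compute them exactly as rational numbers. It may then run in time polynomial in the size of these circuits.

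### 2.2 Related Problems

For $g(X)=|X|$, SMCP is the bicriteria form of submodular minimization with a cardinality lower bound. Svitkina and Fleischer [21] gave a $(5\sqrt{n/\ln n},1/2)$-algorithm for this case and a matching oracle bound. Our hard cost function is theirs. Iyer and Bilmes [15] treated general $g$ with violation $\sqrt n$ up to logarithmic factors, using the ellipsoidal approximation of [12].

The closest work on hardness is that of Dobzinski and Vondrák [6]. They let the hidden set encode the unique satisfying assignment of a formula, and they evaluate the function by list decoding. We use this scheme. In their setting, both the density of the hidden set and the imbalance to be detected are constants. Here both may be polynomially small. Their scheme was recently applied to submodular facility location, where the factor is doubly logarithmic [8].

For explicit coverage costs, hardness within $2^{\log^{1-o(1)}n}$ is known for Red-Blue Set Cover under P ≠ NP [5]. Hardness within $n^{1/4-\varepsilon}$ is known under the Dense-versus-Random conjecture [3, 4]. Coverage costs also admit better algorithms than general costs [3, 4], so our lower bounds do not extend to them.

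Our algorithm uses measured continuous greedy [10], continuous greedy with a linear term [9, 22], and pipage rounding [2]. Thresholding the Lovász extension is a standard device; see [14]. The new step is Proposition 1.

## 3 Variational Bounds

### 3.1 Upper Bound for $f(X)$

The Nemhauser bound [18] at an *anchor* $\Theta\subseteq[n]$ gives
$$f(\Theta\cup Y)\le f(\Theta)+\sum_{j\in Y}f(j|\Theta)\le f(\Theta)+\Delta_f|Y|.\tag{1}$$
For $y\in[0,1]^n$, define the fractional version
$$U(\Theta,y)=f(\Theta)+\Delta_f\sum_{j\notin\Theta}y_j .$$
For $z\ge0$ and $\theta\ge0$, let $\Theta_\theta=\{j:z_j>\theta\}$. The Lovász extension
$$L_f(z)=\int_0^\infty f(\Theta_\theta)\,d\theta$$
is convex and positively homogeneous [16], and hence subadditive.

**Proposition 1 (Anchor).** *Let $\phi(u)=u$ or $\phi(u)=-\ln(1-u)$. Let $z_j=\phi(y_j)$ be finite for all $j$, and let $0<B<n$. If $L_f(z)\le\Delta_fB\,\phi(B/n)$, then $U(\Theta_\theta,y)\le\Delta_fB$ for some $\theta\ge0$.*

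*Proof.* If $\sum_jy_j\le B$, the empty level set works. Otherwise choose $0\le y'\le y$ with $\sum_jy'_j=B$ by filling the coordinates in nondecreasing order of $z_j$. Then for every $\theta$,
$$\sum_{j\in\Theta_\theta}y'_j=\max\Big\{0,\ B-\sum_{j\notin\Theta_\theta}y_j\Big\}.$$

Suppose that no level set works. Then $f(\Theta_\theta)\ge\Delta_f\sum_{j\in\Theta_\theta}y'_j$ for all $\theta$. The inequality is strict whenever its right side is positive, which is the case for all small $\theta$. Integrating over $\theta$ gives
$$L_f(z)>\Delta_f\sum_jy'_jz_j\ge\Delta_f\sum_jy'_j\,\phi(y'_j)\ge\Delta_fB\,\phi(B/n).$$
The last step is Jensen's inequality for the convex function $u\phi(u)$. This contradicts the hypothesis. ∎

### 3.2 Lower Bound for $g(X)$

Let $G(y)=\mathbb E\,g(Z)$, where $Z$ contains each $j$ independently with probability $y_j$. The next proposition adapts the analyses of [9, 10, 22].

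**Proposition 2 (Fractional Solution).** *Let $0<T\le n^2$ and $\varepsilon>0$. In polynomial time one can find $y$ and $z$ with $L_f(z)\le Tb$ such that the chosen one of the following holds with probability at least $0.9$.*

*(a) $z_j=-\ln(1-y_j)$ for all $j$, and $G(y)\ge(1-e^{-T}-\varepsilon/n)\,g(O)$.*

*(b) Provided $T\le1$ and $\kappa_g\le\kappa$: $z=y$, and $G(y)\ge\big((1-\kappa)T+\kappa(1-e^{-T})-\varepsilon/n\big)g(O)$.*

*Proof.* The polytope $P=\{v\in[0,1]^n:L_f(v)\le b\}$ contains $\mathbf 1_O$. It has a greedy separation oracle, so linear functions can be maximized over it in polynomial time [16].

For (b), let $\ell_j=g(j|[n]\setminus j)$ and $g_1=g-\ell$. Then $g_1$ is monotone submodular and $\ell(O)\ge(1-\kappa)g(O)$. Let $G_1$ be its multilinear extension. In the two cases, respectively, define
$$\Phi(\tau,z)=e^{\tau-T}G(1-e^{-z}),\qquad\Phi(\tau,z)=e^{\tau-T}G_1(z)+\langle\ell,z\rangle .$$

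Every monotone submodular $h$ satisfies $h(Z)+\sum_{j\in O}h(j|Z)\ge h(O)$. The $z_j$-derivative of $G(1-e^{-z})$ equals $\mathbb E\,g(j|Z)$, and that of $G_1(z)$ is at least $\mathbb E\,g_1(j|Z)$. Hence
$$\partial_\tau\Phi+\langle\nabla_z\Phi,\mathbf 1_O\rangle\ \ge\ \begin{cases}e^{\tau-T}g(O)&\text{in (a)},\\ e^{\tau-T}g_1(O)+\ell(O)&\text{in (b)}.\end{cases}\tag{2}$$

Start at $(0,0)$ and take $N$ steps, each adding $(T/N)(1,v)$ to $(\tau,z)$. Here $v\in P$ maximizes the inner product with a sampled estimate of $\nabla_z\Phi$, accurate to $\xi g(O)$ in each coordinate. Subadditivity gives $L_f(z)\le Tb$ at the end.

Singletons are feasible, so $g(j)\le g(O)$ for all $j$. All second derivatives of $\Phi$ are therefore at most $n\,g(O)$ in absolute value. So the final value $G(y)=\Phi(T,z)$ is at least the integral of the right side of (2) over $[0,T]$, minus $O(Tn\xi+T^2n^3/N)\,g(O)$. Polynomial $N$ and $1/\xi$ make this error at most $\varepsilon g(O)/n$.

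In (a) the integral is $(1-e^{-T})g(O)$. In (b) it is $(1-e^{-T})g_1(O)+T\ell(O)$, and the claim follows from $T\ge1-e^{-T}$. ∎

## 4 Variational Optimization

Put $B=\rho\beta-1$ and assume $B>0$, since otherwise Theorem 3 is vacuous. Take $\phi(u)=-\ln(1-u)$ in case (a) and $\phi(u)=u$ in case (b). Obtain $y$ and $z$ from Proposition 2 with
$$T=\frac B\beta\,\phi(B/n).$$

### 4.1 E Step: Choose the Anchor

Among the at most $n+1$ level sets of $z$, choose $\Theta$ to minimize $U(\Theta,y)$. Since $Tb=\Delta_fB\,\phi(B/n)$, Proposition 1 gives $U(\Theta,y)\le\Delta_fB$.

### 4.2 M Step: Complete the Solution

Apply randomized pipage rounding [2] to the coordinates of $y$ outside $\Theta$. This gives a set $Y$ with
$$|Y|\le\Big\lceil\sum_{j\notin\Theta}y_j\Big\rceil,\qquad\mathbb E\,g(\Theta\cup Y)\ge G(y\vee\mathbf 1_\Theta)\ge G(y).$$
Repeat the rounding $O(n^2/\varepsilon)$ times and return the best set $X=\Theta\cup Y$.

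## 5 Theoretical Analysis

**Theorem 3 (Approximation Ratio).** *For every $\rho\ge1$ and $\varepsilon>0$, the oracle model admits a polynomial-time $\big(\rho,(1-\frac{2\Delta_f}{\rho b}-\varepsilon)\alpha\big)$-algorithm, where*

*(a) $\alpha=1-(1-s/\rho)^\rho$ for arbitrary $g$;*

*(b) $\alpha=(1-\kappa)s+\kappa(1-e^{-s})$ if $\kappa_g\le\kappa$ and $s\le1$.*

*Proof.* By (1), the output costs at most $U(\Theta,y)+\Delta_f\le\Delta_f(B+1)=\rho b$.

Let $\lambda=1-1/(\rho\beta)$. In case (a), concavity in the exponent and then in the base gives
$$1-e^{-T}=1-(1-\lambda s/\rho)^{\lambda\rho}\ge\lambda\big(1-(1-\lambda s/\rho)^\rho\big)\ge\lambda^2\alpha .$$
In case (b) we have $T=\lambda^2s$, and concavity again gives at least $\lambda^2\alpha$. Note that $\lambda^2\ge1-2/(\rho\beta)$.

In both cases $\alpha\ge1/(2n)$. Running Proposition 2 with $\varepsilon/4$ therefore loses at most $\varepsilon\alpha g(O)/2$. Since $0\le g\le n\,g(O)$, one rounding reaches its mean minus $\varepsilon g(O)/(4n)$ with probability at least $\varepsilon/(4n^2)$. The repetitions raise this probability to $0.9$. ∎

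We next construct the hard instances. Let $\rho$ and $\beta$ be positive integers and let $b=\beta$. Fix a rational $\eta\in(0,1/100]$ and put
$$p=\frac1{(1+4\eta)\rho}.$$
Call $R\subseteq[n]$ *typical* if $(1-5\eta)n/\rho\le|R|\le n/\rho$. Say that $X$ *exposes* $R$ if
$$|X\cap R|>(1+\eta)p|X|+\eta\beta .$$
Let $X^-$ consist of the first $\min\{|X|,\rho\beta+1\}$ elements of $X$.

A *$p$-random* set contains each element independently with probability $p$. Since $pn\ge\beta/2$, such a set is typical except with probability $2e^{-\Omega(\eta^2\beta)}$. For fixed $X$ and $h\ge0$, it also satisfies
$$\Pr\big[|X\cap R|>(1+\eta)p|X|+h\big]\le(1+\eta)^{-h}.\tag{3}$$
This follows from Markov's inequality, because $\mathbb E(1+\eta)^{|X\cap R|}\le e^{\eta p|X|}$ and $e^\eta\le(1+\eta)^{1+\eta}$.

**Proposition 4 (Hard Instances).** *Let $\beta\ge1/\eta$ and let $\kappa\in[0,1]$ be rational. There are an instance $(f_0,g_0)$ and, for each typical $R$, an instance $(f_R,g_R)$, all computable in polynomial time given $R$, such that:*

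1. *the costs are matroid rank functions with $\Delta_f=1$, and the objectives have curvature at most $\kappa$;*
2. *$f_R(R)\le\beta$ and $g_R(R)\ge1-6\eta$;*
3. *if $f_0(X)\le\rho\beta$, then $g_0(X)\le\Psi_\kappa$;*
4. *if neither $X$ nor $X^-$ exposes $R$, then $f_R(X)=f_0(X)$ and $g_R(X)=g_0(X)$.*

*Proof.* **The costs.** Following [21], let
$$f_0(X)=\min\{|X|,\ \rho\beta+1\},\qquad f_R(X)=\min\{|X|,\ \beta+|X\setminus R|,\ \rho\beta+1\}.$$
Both are rank functions of truncated partition matroids, and $f_R(R)\le\beta$.

If they differ at $X$, then $\beta+|X^-\setminus R|\le\beta+|X\setminus R|<|X^-|$, so $|X^-\cap R|>\beta$. On the other hand,
$$(1+\eta)p|X^-|\le\frac{(1+\eta)^2}{1+4\eta}\,\beta\le(1-\eta)\beta .$$
Thus $X^-$ exposes $R$.

**The objectives.** Let $H_0(x)=1-(1-x/n)^\rho$ and
$$g_0(X)=(1-\kappa)\rho|X|/n+\kappa H_0(|X|).$$
Item 3 holds because $f_0(X)\le\rho\beta$ forces $|X|\le\rho\beta$. For $\rho=1$, take $g_R=g_0=|X|/n$, and we are done.

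For $\rho\ge2$ we use a product function flattened near its diagonal, in the spirit of [17]. Put
$$F(u,v)=1-(1-a)(1-c)^{\rho-1},\qquad a=\frac{\rho u}n,\quad c=\frac{\rho v}{(\rho-1)n}.$$
Let $\delta=\eta n/\rho$. On the domain $u,v\ge0$, $u\le n/\rho$, $u+v\le n$, define
$$H(u,v)=\begin{cases}H_0(u+v)&\text{if }u\le(u+v)/\rho+\delta,\\ F(u-\delta,v+\delta)&\text{otherwise.}\end{cases}$$

In the second region, the shifted point has $0\le c\le a\le1$. The partial derivatives there are
$$\frac\rho n(1-c)^{\rho-1}\qquad\text{and}\qquad\frac\rho n(1-a)(1-c)^{\rho-2}.$$
On the boundary between the regions, the shifted point has $a=c=(u+v)/n$. So the two formulas agree there in value and in both partial derivatives. Hence the partial derivatives of $H$ are continuous, lie in $[0,\rho/n]$, and are nonincreasing in each variable. It follows that
$$g_R(X)=(1-\kappa)\rho|X|/n+\kappa H(|X\cap R|,|X\setminus R|)$$
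is normalized, monotone and submodular. All its marginal gains lie between $(1-\kappa)\rho/n$ and $\rho/n$, as do those of $g_0$. This proves item 1.

The point $(|R|,0)$ lies in the second region, and $F\ge a$ there. So $H(|R|,0)\ge\rho(|R|-\delta)/n\ge1-6\eta$, which gives item 2.

Finally, $g_R(X)\ne g_0(X)$ implies $|X\cap R|>|X|/\rho+\delta$. Since $1/\rho\ge(1+\eta)p$ and $\delta\ge\eta\beta$, the set $X$ then exposes $R$. This completes item 4. ∎

**Theorem 5 (Optimality for Oracles).** *For every $\varepsilon>0$ there is $c>0$ such that, for all integers $\rho\ge1$ and all sufficiently large integers $\beta<n/\rho$, a $(\rho,(1+\varepsilon)\Psi_\kappa)$-algorithm for objectives of curvature at most $\kappa$ needs $2^{c\beta}$ queries.*

*Proof.* Choose $\eta$ with $(1+\varepsilon)(1-6\eta)>1$. Run the algorithm on $(f_0,g_0)$ for at most $Q$ queries, counting its output as a query. Draw a $p$-random set $R$ independently.

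By (3) and item 4, except with probability $2Q(1+\eta)^{-\eta\beta}+2e^{-\Omega(\eta^2\beta)}$, the set $R$ is typical and $(f_R,g_R)$ gives the same answers. In that event the algorithm fails on $(f_R,g_R)$, by items 2 and 3. ∎

To pass to circuits, we must evaluate $(f_R,g_R)$ without being told $R$. By item 4, it suffices to recover $R$ from every set that exposes it.

**Proposition 6 (Decodable Hidden Sets).** *Fix $\eta$ and $\gamma\in(0,1)$. Let $n$ be large, $\rho\beta<n$, $\rho\beta^2\ge n^{1+\gamma}$ and $m\le n^{\gamma/8}$. In randomized time $\mathrm{poly}(n)$, one can build a circuit mapping each $w\in\{0,1\}^m$ to a set $R_w\subseteq[n]$, and a circuit mapping each $X\subseteq[n]$ to a list $\mathcal L(X)\subseteq\{0,1\}^m$, such that:*

*(a) for each fixed $w$, the set $R_w$ is $p$-random;*

*(b) with probability at least $0.9$, for all $X$ and $w$ simultaneously, if $X$ exposes $R_w$ then $w\in\mathcal L(X)$.*

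The proof is in the Appendix. We can now prove the main result.

**Theorem 7 (Optimality for Circuits).** *Fix $\varepsilon>0$, $\gamma\in(0,1)$ and a rational $\kappa\in[0,1]$. Let $\rho(n)$ and $\beta(n)$ be positive integers, computable in time $\mathrm{poly}(n)$, with $\rho\beta<n$. Suppose that one of the following holds for all large $n$:*

*(A) $\rho\beta^2\ge n^{1+\gamma}$;*

*(B) $\rho=1$ and $\beta\ge n^\gamma$.*

*Unless NP = RP, the circuit model has no polynomial-time $(\rho,(1+\varepsilon)\Psi_\kappa)$-algorithm for instances with $b/\Delta_f=\beta$ and $\kappa_g\le\kappa$. This holds even when $f$ is a matroid rank function.*

*Proof.* By Valiant and Vazirani [23], NP = RP if some randomized polynomial-time test never accepts an unsatisfiable formula and accepts every uniquely satisfiable formula with constant probability. We build such a test from the assumed algorithm. Let $\varphi$ have $m$ variables, let $n$ be a sufficiently large polynomial in $m$, and choose $\eta$ with $(1+\varepsilon)(1-6\eta)>1$.

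**Case (A).** Take the circuits of Proposition 6, and define $(f,g)$ by the following program. On input $X$, search $\mathcal L(X)\cup\mathcal L(X^-)$ for an assignment $w$ that satisfies $\varphi$ and for which $R_w$ is typical. If one is found, return $f_{R_w}(X)$ and $g_{R_w}(X)$. Otherwise return $f_0(X)$ and $g_0(X)$.

Compile this program into circuits and run the algorithm on them, stopping at its time bound. Accept if it returns a set $X$ with $f(X)\le\rho\beta$ and $g(X)>\Psi_\kappa$.

If $\varphi$ is unsatisfiable, then $(f,g)=(f_0,g_0)$ for every outcome of the random choices. By item 3 of Proposition 4, we never accept.

Suppose that $w$ is the only satisfying assignment. With probability at least $0.8$, the set $R=R_w$ is typical and Proposition 6(b) holds. In that event, consider any input $X$. If the search finds $w$, the program returns the values of $(f_R,g_R)$. If it does not, then neither $X$ nor $X^-$ exposes $R$, and by item 4 it again returns those values.

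So the circuits compute $(f_R,g_R)$ on *every* input, and they form a valid instance. Its optimum is at least $1-6\eta$. Hence we accept with probability at least $0.8\cdot\frac23$.

**Case (B).** Here $g_R=g_0$, and $f_R(X)\ne f_0(X)$ only if $X\subseteq R$ and $|X|>\beta$. The same test therefore works once we can decode such sets.

Let $r=\lceil7/\gamma\rceil$. Apply Proposition 6 on the smaller ground set $[\beta]$, with parameters
$$\rho_0=1,\qquad\beta_0=\lceil\beta^{2/3}\rceil,\qquad\gamma_0=1/3,\qquad\eta_0=\eta/(2r).$$
This gives sets $R^0_w\subseteq[\beta]$ and a decoder $\mathcal L^0$. For each $j\in[n]$, let $\Gamma(j)$ consist of $r$ independent uniform samples from $[\beta]$. Put
$$R_w=\{j:\Gamma(j)\subseteq R^0_w\},\qquad\mathcal L(X)=\mathcal L^0(\Gamma(X)),\qquad\Gamma(X)=\bigcup_{j\in X}\Gamma(j).$$

Given a typical $R^0_w$, each $j$ lies in $R_w$ independently with probability at least $1-5r\eta_0=1-2.5\eta$. So $R_w$ is typical with probability $1-o(1)$.

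The probability that some $\beta$ elements have all their samples inside one set of size $\beta_0$ is at most
$$n^\beta\,2^\beta\,(2\beta^{-1/3})^{r\beta}\le\big(2^{r+1}n^{-4/3}\big)^\beta=o(1).$$
Assume this does not happen, and let $X\subseteq R_w$ with $|X|>\beta$. Then $\Gamma(X)$ is a subset of $R^0_w$ with more than $\beta_0$ elements. It exposes $R^0_w$, because $(1+\eta_0)/(1+4\eta_0)\le1-\eta_0$. Hence $w\in\mathcal L(X)$ whenever Proposition 6(b) holds for $\mathcal L^0$. ∎

Theorems 3 and 7 give the table in the Introduction. Its last row uses the bound $1-(1-s/\rho)^\rho\le(1-e^{-s})/(1-1/\rho)$, valid for $s\le1<\rho$.

**Corollary 8 (Budget Violation).** *Assume NP ≠ RP and fix $\varepsilon\in(0,1/3)$. The following hold for polynomial-time algorithms in the circuit model.*

*(a) Let $b/\Delta_f=\lceil n^\tau\rceil$ with $1/3<\tau<1$, and fix $\alpha\in(0,1)$. Put*
$$\rho^*=\sqrt{\frac{n\Delta_f}b\,\ln\frac1{1-\alpha}}.$$
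*For large $n$, the ratio $\alpha$ is attainable with violation $(1+\varepsilon)\rho^*$ but not with violation $(1-\varepsilon)\rho^*$.*

*(b) For matroid rank functions, $\min\{f(X):|X|\ge k\}$ cannot be approximated within $n^{1/3-\varepsilon}$.*

*Proof.* (a) For $\rho=\Theta(\rho^*)$ we have $\rho\to\infty$, $\rho\beta<n$ and $\rho\beta^2=\Theta(n^{(1+3\tau)/2})$. So case (A) applies, and $\Psi_1=1-e^{-s}+o(1)$. The equation $1-e^{-s}=\alpha$ gives $\rho=\rho^*$.

(b) Take $\beta=\lceil n^{1/3+\varepsilon}\rceil$, $\rho=\lfloor\frac12\sqrt{n/\beta}\rfloor$ and $k=\rho\beta+1$ in case (A). Under $f_0$, every set of at least $k$ elements costs more than $\rho\beta$. Under $f_R$, the set $R$ costs at most $\beta$ and has at least $n/(2\rho)\ge k$ elements. The gap exceeds $\rho\ge n^{1/3-\varepsilon}$. ∎

## 6 Conclusions

For small elements, the approximability of SMCP is governed by $s=\rho^2b/(n\Delta_f)$. One well-chosen Nemhauser anchor attains the optimal ratio, and reading the circuits for $f$ and $g$ gives no advantage in the worst case. The curvature of the objective changes the answer by a factor of at most $e/(e-1)$.

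Two gaps remain. First, for $\rho>1$ our circuit lower bound is exact only when $\rho(b/\Delta_f)^2\ge n^{1+\Omega(1)}$. In terms of $n$ alone it therefore gives $n^{1/3-\varepsilon}$, and we have not proved the $n^{1/2-\varepsilon}$ that holds for oracles. Extending Proposition 6 to all $\beta\ge n^{\Omega(1)}$ would close this gap. Second, for bounded $\rho>1$ the constants are exact only when $\rho$ is an integer and $\kappa\in\{0,1\}$.

## Appendix A: Proof of Proposition 6

We concatenate an algebraic outer code with random lookup tables. Concatenation with exhaustively decoded inner codes is classical [11]. The outer code is that of Parvaresh and Vardy [19], and its decoder follows Guruswami, Umans and Vadhan [13]. All constants below may depend on $\gamma$ and $\eta$.

**The outer code.** Choose a prime $q$ with $n\le q\le2n$, distinct points $x_1,\dots,x_n\in\mathbb F_q$, and an irreducible polynomial $E\in\mathbb F_q[x]$ of degree $m$. The last can be found in time $\mathrm{poly}(q,m)$ [20]. Put
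$$D=\lceil n^{\gamma/8}\rceil,\qquad d=\lceil17/\gamma\rceil,\qquad\Sigma=\mathbb F_q^{\,d}.$$
Then $n^2<D^d\le\mathrm{poly}(n)$ and $n\le|\Sigma|\le\mathrm{poly}(n)$.

Regard $w\in\{0,1\}^m$ as the coefficient vector of a polynomial $A$ of degree less than $m$. For $0\le e<d$, let $A_e=A^{D^e}\bmod E$. The $i$-th symbol of $w$ is
$$\sigma_i(w)=\big(A_0(x_i),\dots,A_{d-1}(x_i)\big)\in\Sigma .$$

*Claim. Given $\mathcal T\subseteq\Sigma$ with $|\mathcal T|\le n^2$, one can compute in deterministic polynomial time a list containing every $w$ such that $\sigma_i(w)\in\mathcal T$ for at least $n^{\gamma/2}$ indices $i$.*

Since $D^d>n^2$, linear algebra gives a nonzero polynomial $Q(Y_0,\dots,Y_{d-1})$ that vanishes on $\mathcal T$ and has degree less than $D$ in each variable. For $w$ as in the claim, $Q(A_0(x),\dots,A_{d-1}(x))$ has at least $n^{\gamma/2}$ roots. Its degree is less than $dDm<n^{\gamma/2}$, so it is the zero polynomial.

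Reducing modulo $E$ shows that $A$, as an element of the field $\mathbb F_q[x]/(E)$, is a root of
$$Q^*(Z)=Q\big(Z,Z^D,\dots,Z^{D^{d-1}}\big).$$
Distinct monomials of $Q$ give distinct powers of $Z$. So $Q^*$ is nonzero, and its degree is less than $D^d$. Its roots can be found deterministically in time polynomial in $D^d$, $m$ and the characteristic $q$ [1]. This proves the claim.

**The sets.** Put
$$h=\lceil\log_{1+\eta}(4|\Sigma|)\rceil=O(\log n),\qquad L=\lfloor\eta\beta/(2h)\rfloor .$$
The hypotheses imply $\beta\ge n^\gamma$, so $1\le L\le n$ and $L=\Omega(\beta/\log n)$. Partition $[n]$ into blocks $V_1,\dots,V_L$ of size at most $2n/L$. For each $i\le L$ and $\sigma\in\Sigma$, draw an independent $p$-random set $S_{i,\sigma}\subseteq V_i$, and store all these sets. Define
$$R_w=\bigcup_{i\le L}S_{i,\sigma_i(w)} .$$
Part (a) is immediate.

Call $\sigma$ *heavy* for a set $Y\subseteq V_i$ if $|Y\cap S_{i,\sigma}|>(1+\eta)p|Y|+h$. With probability at least $0.9$, the tables have the following two properties.

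1. *Every $Y\subseteq V_i$ has fewer than $n$ heavy symbols.* For fixed $i$ and $Y$, the symbols are heavy independently. By (3), each is heavy with probability at most $1/(4|\Sigma|)$. So at least $n$ of them are heavy with probability at most $|\Sigma|^n(4|\Sigma|)^{-n}=4^{-n}$. There are at most $n2^n$ pairs $(i,Y)$.

2. *Every $S_{i,\sigma}$ has at most $4pn/L$ elements.* By (3), all these sets have size at most $(1+\eta)2pn/L+2h$, except with probability $L|\Sigma|(4|\Sigma|)^{-2}\le1/16$. Moreover, $2h\le\eta\beta/L\le pn/L$.

**The decoder.** Given $X$, scan the tables. Let $\mathcal T$ be the set of symbols that are heavy for $X\cap V_i$ for at least one $i$. By property 1, $|\mathcal T|\le n^2$. Let $\mathcal L(X)$ be the list given by the claim, or the empty list if $\mathcal T$ is larger than this.

Suppose that $X$ exposes $R_w$. Let $K$ be the number of blocks $i$ in which $\sigma_i(w)$ is heavy for $X\cap V_i$. Using property 2 in those blocks and the definition of heaviness in the others,
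$$(1+\eta)p|X|+\eta\beta<|X\cap R_w|\le(1+\eta)p|X|+Lh+\frac{4pn}LK .$$
Since $Lh\le\eta\beta/2$ and $p\le1/\rho$,
$$K\ge\frac{\eta\rho\beta L}{8n}=\Omega\Big(\frac{\rho\beta^2}{n\log n}\Big)\ge n^{\gamma/2}$$
for large $n$. By the claim, $w\in\mathcal L(X)$. This proves part (b). ∎
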